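\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\off}{off}

\title{Undetectable fragility, and the extremal role of golden games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two-player win-lose games on finite trees with independent random 0/1 payoffs. Larsson and Babichenko showed that the loser of a \emph{golden game} can usually win by flipping a few payoffs. We ask for more: the altered game should be distributed like a game that this player wins honestly. Let $\Delta(d)$ be the least total variation error that can be achieved with $d$ flips, let $\varphi=(\sqrt5-1)/2$, and let $\alpha=\log_{2\varphi}\sqrt2-1\approx0.635$. We prove that $\Delta(d)=O(d^{-\alpha})$ for every game in which both winning probabilities are bounded away from $0$. The bound does not depend on the size or shape of the tree, or on the order of moves. We also prove a matching lower bound: golden games of depth $n$ have $\Delta(d)=\Theta(d^{-\alpha})$ for all $d$ up to a small constant times $(2\varphi)^n$. So a bounded number of flips makes cheating almost undetectable, and deep golden games are the hardest case up to a constant factor. The same exponent gives the best advantage with which a classifier can predict the winner of a deep golden game while being robust to $d$ flips.
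\end{abstract}

\section{Introduction}

In a random win-lose game, a payoff of $0$ or $1$ is drawn independently at each leaf of a tree, and backward induction then determines a winner. The \emph{golden game} of Larsson and Babichenko \cite{LB} is played with alternating moves on the complete binary tree of depth $n$. Each payoff is $1$ with probability $\varphi=\frac{\sqrt5-1}{2}$, which keeps the winner uncertain at every depth. These games are \emph{fragile}. As $n\to\infty$, one flipped payoff is enough to change the winner with probability about $0.773$, and five flips fail with probability below $10^{-6}$.

Fragility says that a lost game is close to \emph{some} won game. It does not say that it is close to a \emph{typical} won game. A referee who knows the payoff distribution might notice that the tampered games look wrong. This leads to two questions.
\begin{enumerate}
\item Can the loser, with a number of flips that does not grow with the tree, produce a game that is statistically close to an honest win?
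\item How small can the error be made with $d$ flips, and on which trees is it largest?
\end{enumerate}

An exact imitation is expensive. In the golden game, the expected number of payoffs equal to $1$ is larger by $(2\varphi)^n$ when Player~1 wins than when Player~1 loses. So an exact imitation needs at least $(2\varphi)^n\approx1.236^n$ flips.

Nevertheless, the answer to the first question is positive on every tree, as long as both winning probabilities are bounded away from $0$. Theorem~\ref{thm:main} shows that $d$ flips achieve total variation error $O(d^{-\alpha})$, where
\[
\alpha=\frac{\log\sqrt2}{\log(2\varphi)}-1\approx0.635 .
\]
Theorem~\ref{thm:golden} answers the second question: deep golden games attain this bound, up to a constant factor. In particular, the very fast convergence seen in \cite{LB} does not extend to undetectable tampering. Table~\ref{tab:goals} compares the three goals.

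\begin{table}[ht]
\centering
\caption{The cost of tampering with a golden game of large depth $n$.}\label{tab:goals}
\vspace{2mm}
\begin{tabular}{|l|l|}
\hline
Goal of the loser & Number of flips\\ \hline
Win, except with probability $10^{-6}$ & $5$, by \cite{LB}\\
Imitate an honest win within a fixed small error $\varepsilon$ & $\Theta(\varepsilon^{-1/\alpha})$, \ $1/\alpha\approx1.574$\\
Imitate an honest win exactly & at least $(2\varphi)^n$\\ \hline
\end{tabular}
\end{table}

The exponent has a simple explanation. The referee counts the positions at depth $m$ that Player~1 wins. The identity of the winner shifts the mean of this count by $(2\varphi)^m$, while its standard deviation has order $2^{m/2}$. If $(2\varphi)^m$ is a large constant times $d$, then $d$ flips cannot produce the shift, and the referee has an advantage of order $(2\varphi)^m/2^{m/2}\asymp d^{-\alpha}$. Most of our work goes into showing that no test, on any tree, improves on this order.

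\subsection{Related literature}

The golden ratio threshold for minimax trees is due to Pearl \cite{Pearl}; see \cite{AB,MS} for other payoffs and other trees. The notion of fragility comes from \cite{LB}, which also points to an analogy with adversarial examples in machine learning. Bhagoji, Cullina and Mittal \cite{BCM} showed in general that the best robust accuracy of a classifier is given by a transport cost. In our setting that cost is $\Delta$. So our results apply to every predictor of the winner, and not only to the value of the game; see Proposition~\ref{pro:class}.

The earlier transport bounds that we know of concern exact couplings, and they grow with the number $N$ of leaves. Marton's inequality \cite{Marton} gives $O(\sqrt N)$ expected flips between any two events of constant probability in a product space. Boczkowski and Shinkar \cite{BS} construct couplings with $1.5^k$ expected flips for recursive majority of depth $k$, and with $O(\log N)$ expected flips for tribes.

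The closest earlier result is Boppana's theorem \cite{Bop} that Valiant's amplifier \cite{Val}, which is built on the golden game tree, is optimal among read-once formulas; see also \cite{DZ}. For i.i.d.\ payoffs with a fixed parameter, it bounds the covariance between the value and the sum of the payoffs by $O(N^{\log_2(2\varphi)})$, where $\log_2(2\varphi)\approx0.306$. Proposition~\ref{pro:lip} extends this order of growth from the sum to all Lipschitz statistics, in a form that does not involve $N$. Boppana's entropy inequality is an essential input to our proof. We also use Hoeffding's orthogonal decomposition \cite{Hoe}, and Lemma~\ref{lem:var} is a noise sensitivity estimate in the spirit of \cite{BKS}.

\section{Model and main results}

A \emph{random game} is a finite rooted tree in which every internal node belongs to Player~1 or to Player~2. The leaves $e\in L$ carry independent Bernoulli payoffs with parameters $p_e\in(0,1)$. Player~1 maximizes and Player~2 minimizes. The value is a function $V:\{0,1\}^L\to\{0,1\}$, and Player~1 wins if $V=1$. Put
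\[
q=\Pr[V=1],\qquad \sigma=\sqrt{q(1-q)} .
\]
Let $\mu$ be the law of the payoff vector. Let $\mu_i$ be its law given $V=i$, with expectation $\E_i$. We write $\dist$ for Hamming distance and $\sd$ for standard deviation. Throughout, $c$ and $C$ denote positive absolute constants, which may change from line to line.

In the golden game $G_n$, the tree is complete and binary of depth $n$, the players alternate, Player~2 moves last, and $p_e=\varphi$. Since $1-\varphi^2=\varphi$, at each node the player to move wins with probability $\varphi$. (At a leaf we regard Player~1 as the player to move.) Thus $\sigma^2=\varphi(1-\varphi)$ for every $n$.

\begin{definition}
A \emph{$d$-tampering} is a random pair $(X,X')$ of payoff vectors such that $X$ has law $\mu_0$ and $\dist(X,X')\le d$ always. The \emph{detectability} $\Delta(d)$ is the minimum, over all $d$-tamperings, of the total variation distance between the law of $X'$ and $\mu_1$. For $G_n$ we write $\Delta_n(d)$.
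\end{definition}

For $\mathcal E\subseteq\{0,1\}^L$, let $\mathcal E^d$ be the set of vectors within distance $d$ of $\mathcal E$. Then
\begin{equation}\label{eq:dual}
\Delta(d)=\min_{X_0\sim\mu_0,\;X_1\sim\mu_1}\Pr[\dist(X_0,X_1)>d]
=\max_{\mathcal E}\big(\mu_1(\mathcal E)-\mu_0(\mathcal E^d)\big),
\end{equation}
where the minimum is over couplings. The second equality is Strassen's theorem \cite{Str}. For the first, a coupling gives the tampering that moves $X_0$ to $X_1$ whenever their distance is at most $d$. Conversely, every $d$-tampering has $\Pr[X'\in\mathcal E]\le\mu_0(\mathcal E^d)$.

By \eqref{eq:dual}, detectability is the same for the two players. It is at least the probability that the loser cannot win with $d$ flips, so small detectability is a strengthening of fragility.

\begin{example}
In $G_1$, the measure $\mu_1$ is concentrated on $(1,1)$, and $\mu_0(0,0)=\varphi^4/\varphi$. Hence $\Delta_1(1)=\varphi^3$ and $\Delta_1(2)=0$.
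\end{example}

Our main result holds for all random games.

\begin{theorem}\label{thm:main}
For every random game and every integer $d\ge1$,
\[
\Delta(d)\le \frac{C}{\sigma}\,d^{-\alpha}.
\]
\end{theorem}

Golden games show that the dependence on $d$ cannot be improved.

\begin{theorem}\label{thm:golden}
For all integers $n$ and $d$ with $1\le d\le c(2\varphi)^n$,
\[
c\,d^{-\alpha}\le\Delta_n(d)\le C\,d^{-\alpha}.
\]
\end{theorem}

\begin{rem}
Some dependence on $\sigma$ is needed in Theorem~\ref{thm:main}: if Player~2 chooses directly among $N$ fair payoffs, then $\Delta(d)\to1$ as $N\to\infty$ for each fixed $d$. We do not claim that the factor $1/\sigma$ is optimal. The tree structure is needed too, since majority on $N$ fair bits, with $N$ odd, has $\sigma=1/2$ and again $\Delta(d)\to1$. Finally, the theorem asserts that a tampering exists, and makes no claim about the time needed to compute it.
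\end{rem}

The \emph{$d$-robust accuracy} of a classifier $\{0,1\}^L\to\{0,1\}$ is defined as follows. Draw $X$ from $(\mu_0+\mu_1)/2$, and take the probability that the classifier outputs $V(X)$ at every vector within distance $d$ of $X$. A constant classifier has accuracy $1/2$.

\begin{proposition}\label{pro:class}
In every random game and for every $d\ge1$, all classifiers have $d$-robust accuracy at most $\frac12+C\sigma^{-1}d^{-\alpha}$. In $G_n$, if $1\le d\le c(2\varphi)^n$, then some classifier has $d$-robust accuracy at least $\frac12+c\,d^{-\alpha}$.
\end{proposition}

There is a similar statement for real-valued statistics. For any $h$, the Cauchy--Schwarz inequality gives $|\E_1h-\E_0h|\le\sd(h)/\sigma$. If one flip changes $h$ by at most $1$, the exponent drops from $1$ to $1/(1+\alpha)\approx0.612$.

\begin{proposition}\label{pro:lip}
In every random game, each function $h:\{0,1\}^L\to\mathbb R$ that is $1$-Lipschitz for Hamming distance satisfies
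\[
|\E_1h-\E_0h|\le C\big(\sd(h)/\sigma\big)^{1/(1+\alpha)} .
\]
The sum of the payoffs of $G_n$ attains this bound up to a constant factor.
\end{proposition}

\section{Proofs}

We often use the identity $\Cov(V,h)=\sigma^2(\E_1h-\E_0h)$. We start with the lower bound, which is independent of the rest.

\medskip
\noindent{\bf Theorem~\ref{thm:golden}, lower bound.} {\it If $1\le d\le c(2\varphi)^n$, then $\Delta_n(d)\ge c\,d^{-\alpha}$.}

\begin{proof}
Put $\lambda=2\varphi$, so that $\sqrt2=\lambda^{1+\alpha}$. Fix $m\le n$. For each node at depth $m$, consider the indicator that the player to move there wins. These $2^m$ indicators are independent Bernoulli$(\varphi)$ variables. Their sum $Y$ is a $1$-Lipschitz function of the payoffs.

Let $U$, which is either $V$ or $1-V$, indicate that the player to move at the root wins. If the indicators at depth $m$ had parameter $z$, then $U$ would have mean $f^m(z)$, the $m$th iterate of $f(z)=1-z^2$. This is a polynomial identity, so we may use it for complex $z$. Take
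\[
t=2^{-m/2},\qquad \chi=1-\varphi+\varphi e^{it},\qquad z=\varphi e^{it}/\chi .
\]
Then $\E e^{itY}=\chi^{2^m}$ and $\E[Ue^{itY}]=\chi^{2^m}f^m(z)$. Hence
\begin{equation}\label{eq:char}
\sigma^2\,\big|\E_1e^{itY}-\E_0e^{itY}\big|=|\chi|^{2^m}\,|f^m(z)-\varphi| .
\end{equation}
We have $1\ge|\chi|^2=1-2\sigma^2(1-\cos t)\ge1-t^2/4$, and so $|\chi|^{2^m}\ge\sqrt3/2$. Put $u_k=f^k(z)-\varphi$. Then $u_0=\sigma^2(e^{it}-1)/\chi$, which gives $\sigma^2t/2\le|u_0|\le t$. Also
\[
u_{k+1}=-\lambda u_k\,(1+u_k/\lambda).
\]

Since $\lambda<\sqrt2$, there is an absolute $m_0$ such that $\lambda^mt\le1/20$ for $m\ge m_0$. For such $m$ we have $\sum_{k<m}2\lambda^{k-1}|u_0|<1/2$. Induction on $k$ now gives $|u_k|\le2\lambda^k|u_0|$ for $k\le m$, and consequently $|u_m|\ge\lambda^m|u_0|/2$. By \eqref{eq:char},
\[
\big|\E_1e^{itY}-\E_0e^{itY}\big|\ge\lambda^mt/5 .
\]
An optimal coupling in \eqref{eq:dual} shows that the left side is at most $td+2\Delta_n(d)$.

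Let $m$ be the least integer with $m\ge m_0$ and $\lambda^m\ge10d$. Then $\lambda^m\le Cd$, so $m\le n$ when $d\le c\lambda^n$. We obtain
\[
\Delta_n(d)\ge \frac{td}2=\frac d2\,(\lambda^m)^{-(1+\alpha)}\ge c\,d^{-\alpha}. \qedhere
\]
\end{proof}

We turn to the upper bound. The plan is to replace $V$ by a nearly constant function $\Psi$, while controlling how many flips the replacement costs. First we show that one flip removes a constant fraction of the variance of any subgame. Then we apply this to many subgames at once, along a suitably chosen cut of the tree.

We may assume that every internal node has two children. Indeed, suppressing nodes with one child and splitting larger nodes does not change the function $V$. For a node $v$, let $V_v,q_v,\sigma_v$ refer to the subgame at $v$.

\subsection{One flip}

\begin{lemma}\label{lem:one}
Every random game has an exchangeable pair $(X,X')$ with marginals $\mu$ such that $\dist(X,X')\le1$, and $V(X)$ and $V(X')$ are independent.
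\end{lemma}

\begin{proof}
Independence is equivalent to $\Pr[V(X)=1,V(X')=0]=q(1-q)$. For a single leaf, take two independent payoffs. Otherwise, by symmetry, suppose that the root belongs to Player~2, so $V=V_1V_2$. By induction take pairs $(X_1,X_1')$ and $(X_2,X_2')$ for the two subgames, independently of each other. Put $X=(X_1,X_2)$ and
\[
X'=\begin{cases}(X_1',X_2)&\text{if }V_1(X_1)\ne V_1(X_1'),\\ (X_1,X_2')&\text{otherwise.}\end{cases}
\]
The case distinction is unchanged by swapping either pair, so $(X,X')$ is exchangeable. Finally,
\[
\Pr[V(X)=1,V(X')=0]=q_1(1-q_1)q_2+q_1^2q_2(1-q_2)=q_1q_2(1-q_1q_2).\qedhere
\]
\end{proof}

For a function $h$ of the payoffs, let $|\nabla h|(\omega)$ be the largest absolute change in $h$ caused by flipping one coordinate of $\omega$. For functions $g$ and $\Phi\ge0$, write
\[
g\preceq\Phi\qquad\text{if}\qquad |\E[gh]|\le\E\big[\Phi\,|\nabla h|\big]\ \text{ for all }h .
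\]
This is the usual dual description of a transport flow. One may think of $\Phi$ as the density of the flips needed to cancel $g$. We use two rules.
\begin{itemize}
\item If $g_k\preceq\Phi_k$, then $\sum a_kg_k\preceq\sum|a_k|\Phi_k$ for real $a_k$. The same holds for integrals.
\item Suppose that $g\preceq\Phi$, that both depend only on the leaves of one subtree, and that $a\ge0$ depends only on the other leaves. Then $ag\preceq a\Phi$. To see this, condition on the other leaves.
\end{itemize}

Apply Lemma~\ref{lem:one} to the subgame at $v$, and define
\[
\psi_v=\begin{cases}\frac12\big(V_v(X)+\E[V_v(X')\mid X]\big)&\text{if $v$ is internal},\\[1mm] \E[V_v(X')\mid X]=q_v&\text{if $v$ is a leaf}.\end{cases}
\]
This is a $[0,1]$-valued function of the payoffs below $v$. Let $J_v$ be whichever of $V_v$ and $1-V_v$ has the smaller mean. Then
\begin{equation}\label{eq:psi}
\E\psi_v=q_v,\qquad \Var\psi_v\le\sigma_v^2/2,\qquad V_v-\psi_v\preceq J_v,\qquad \E J_v=\E J_v^2\le2\sigma_v^2 .
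\end{equation}
The variance bound holds because $V_v(X)$ and $\E[V_v(X')\mid X]$ are uncorrelated. The third statement holds because exchangeability gives
\[
\big|\E[(V_v(X)-V_v(X'))h(X)]\big|=\big|\E[J_v(X)(h(X)-h(X'))]\big| .
\]

\subsection{Weights and cuts}

Define $r\approx1.440$ by $2\varphi^r=1$, and put
\[
\beta=r-1\approx0.440,\qquad\theta=1-\beta\approx0.560 .
\]
Then $\alpha=\theta/(2\beta)$ and $\theta/2<\beta$.

For a non-root node $v$, let $x_v$ be the probability that the owner of its parent loses the subgame at $v$. So $x_v=q_v$ if the parent belongs to Player~2, and $x_v=1-q_v$ otherwise. When an internal node $u$ is under discussion, the subscripts $1$ and $2$ refer to its children $u_1$ and $u_2$. We have $\sigma_i^2=x_i(1-x_i)$ and $\sigma_u^2=x_1x_2(1-x_1x_2)$. Therefore
\begin{align}
\sigma_u^2&=x_2^2\sigma_1^2+x_1^2\sigma_2^2+\sigma_1^2\sigma_2^2,\label{eq:id2}\\
\sigma_u^2&=x_2\sigma_1^2+x_1\sigma_2^2-\sigma_1^2\sigma_2^2 .\label{eq:id1}
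\end{align}

Let $\delta\in(0,1/4)$ be an absolute constant, to be chosen in Lemma~\ref{lem:weight}, and write $\hat x=\max(x,\delta)$. By concavity, for $x\in(0,1)$,
\begin{equation}\label{eq:hat}
1-\hat x^\beta\ge\beta(1-\hat x)\ge\beta(1-x)/2 .
\end{equation}
Define weights $\pi$ and $w$ to be $1$ at the root, and let
\[
\pi_{u_1}=\pi_ux_2,\qquad\pi_{u_2}=\pi_ux_1,\qquad w_{u_1}=w_u\hat x_2,\qquad w_{u_2}=w_u\hat x_1 .
\]
Thus $\pi_v$ is the probability that $v$ is pivotal for the root. We have $\pi_v\le w_v$, and each step down multiplies $w$ by a factor in $[\delta,1]$. An \emph{antichain} is a set of nodes none of which is an ancestor of another.

We use the following inequality of Boppana \cite{Bop}. Its published proof is computer assisted; see \cite{Bop2} for the history. With $H(x)=-x\log x-(1-x)\log(1-x)$,
\begin{equation}\label{eq:bop}
\big(yH(x)\big)^r+\big(xH(y)\big)^r\le H(xy)^r\qquad\text{for all }x,y\in(0,1).
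\end{equation}
Near $0$ and $1$, the function $H(x)^r$ is much smaller than the variance $x(1-x)$, so we have to modify it there.

\begin{lemma}\label{lem:weight}
For a suitable absolute $\delta$, every antichain $A$ in every random game satisfies
\[
\sum_{v\in A}\pi_vw_v^\beta\sigma_v^2\le C\sigma^2 .
\]
\end{lemma}

\begin{proof}
Put $b=H(\delta)^r/\delta$ and $B(x)=\max\{H(x)^r,\ b\min(x,1-x)\}$. The function $H(x)^r/x$ is positive and continuous on $(0,1/2]$. It is increasing near $0$ and tends to $0$ there. So for small $\delta$ we have $B=H^r$ on $[\delta,1-\delta]$, and $B(x)=b\min(x,1-x)$ elsewhere. Also
\[
B(x)=B(1-x),\qquad b\,x(1-x)\le B(x)\le Kx(1-x),
\]
where $K$ does not depend on $\delta$. We claim that, for small $\delta$,
\begin{equation}\label{eq:super}
y\hat y^\beta B(x)+x\hat x^\beta B(y)\le B(xy).
\end{equation}
This says that $\pi_uw_u^\beta B(q_u)$ is at least the sum of the same quantity over the children of $u$, which implies the lemma. To prove \eqref{eq:super}, assume $x\le y$.

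\smallskip\noindent
Case $x<\delta$: The claim reads $\delta^\beta B(y)/y\le b(1-\hat y^\beta)$. By \eqref{eq:hat}, it holds if $b/\delta^\beta\ge2K/\beta$. This is true for small $\delta$, since $b/\delta^\beta=(H(\delta)/\delta)^r\to\infty$.

\smallskip\noindent
In the other cases the claim reads $y^rB(x)+x^rB(y)\le B(xy)$.

\smallskip\noindent
Case $\delta\le x\le y\le1-\delta$: Use \eqref{eq:bop} and $B\ge H^r$.

\smallskip\noindent
Case $x>1-\delta$: The left side is at most $b\,(y(1-x)+1-y)=b(1-xy)$, and $xy\ge1/2$.

\smallskip\noindent
Case $\delta\le x\le1-\delta<y$: Put $g(z)=(H(z)/z)^r$. After division by $(xy)^r$, it suffices to show that $g(xy)-g(x)\ge b(1-y)/y^r$. Differentiation gives
\[
k(z):=-zg'(z)=r\Big(\frac{H(z)}z\Big)^{\beta}\,\frac1z\log\frac1{1-z}.
\]
This function is positive and continuous on $(0,1)$, and tends to infinity at $0$. As $t\to0$ we have $k(1-t)\sim rH(t)^r/t$. Fix $r'\in(1,r)$. Recall that $H(t)^r/t\ge b$ on $[\delta,1/2]$, and that $b\to0$ as $\delta\to0$. So for small $\delta$ we have $k\ge r'b$ on $(0,1-\delta]$. Hence
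\[
g(xy)-g(x)=\int_{xy}^xk(z)\frac{dz}z\ge r'b\log\frac1y\ge r'b(1-y).
\]
This is enough once $r'(1-\delta)^r\ge1$.
\end{proof}

From now on $\delta$ is fixed. Let $A$ be an antichain in the subtree at $u$, with $w_v\ge s$ for all $v\in A$. Lemma~\ref{lem:weight}, applied to the subgame at $u$, gives
\begin{equation}\label{eq:local}
\sum_{v\in A}\frac{\pi_v}{\pi_u}\,\sigma_v^2\le C\Big(\frac{w_u}{s}\Big)^\beta\sigma_u^2 .
\end{equation}

For $\tau>0$, define the \emph{cut} $A(\tau)$ as follows. On each path from the root to a leaf, take the first node $v$ that has $w_v\le\tau$ or is a leaf. If $\tau\ge1$, the cut consists of the root. If $\tau\le1$, every $v\in A(\tau)$ has $w_v\ge\delta\tau$.

Let $F_\tau$ be the multilinear polynomial in $(z_v)_{v\in A(\tau)}$ obtained by computing upwards from the cut, with $z_1z_2$ at nodes of Player~2 and $1-(1-z_1)(1-z_2)$ at nodes of Player~1. Then $V=F_\tau((V_v))$. The partial derivatives of $F_\tau$ are nonnegative on the unit cube, and $\partial_vF_\tau=\pi_v$ at the point $(q_z)_{z\in A(\tau)}$.

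\begin{lemma}\label{lem:var}
Let $Z_v$, $v\in A(\tau)$, be independent, with $\E Z_v=q_v$ and $\Var Z_v\le\frac34\sigma_v^2$. Suppose that $Z_v$ is constant whenever $v$ is a leaf. Then $\Var F_\tau(Z)\le C\tau^\theta\sigma^2$.
\end{lemma}

\begin{proof}
The quantity computed at a node $u$ above the cut has mean $q_u$, and its variance $s_u$ satisfies
\begin{equation}\label{eq:s}
s_u=x_2^2s_1+x_1^2s_2+s_1s_2 .
\end{equation}
Let $R(\tau)$ be the supremum of $\Var F_{\tau'}(Z)/\sigma^2$ over all games, all $\tau'\le\tau$, and all $Z$ that satisfy the hypotheses for $\tau'$. Then $R$ is nondecreasing. Comparing \eqref{eq:s} with \eqref{eq:id2} gives $R\le3/4$.

Give each internal node $u$ the mass $\nu(u)=\pi_u^2\sigma_{u_1}^2\sigma_{u_2}^2/\sigma^2$, and each leaf $e$ the mass $\nu(e)=\pi_e^2\sigma_e^2/\sigma^2$. By \eqref{eq:id2}, the subtree at $v$ has total mass $\pi_v^2\sigma_v^2/\sigma^2$. So $\nu$ is a probability measure. Apply Lemma~\ref{lem:weight} to the topmost nodes with $w_v\le t$. These have $\pi_v\le w_v\le w_v^\beta t^\theta$, and so
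\begin{equation}\label{eq:nu}
\nu\{u:w_u\le t\}\le Ct^\theta\qquad(t>0).
\end{equation}

Unrolling \eqref{eq:s} gives
\[
\Var F_\tau(Z)=\sum_{v\in A(\tau)}\pi_v^2s_v+\sum_{u\text{ above }A(\tau)}\pi_u^2s_{u_1}s_{u_2}.
\]
Only nodes with $w_v\le\tau$ contribute to the first sum, so it is at most $C\tau^\theta\sigma^2$ by \eqref{eq:nu}. In the second sum, the part of the cut in the subtree at $u_i$ is the cut of that subgame with parameter $\tau/w_{u_i}\le\tau/(\delta w_u)$. Hence $s_{u_i}\le R(\tau/(\delta w_u))\,\sigma_{u_i}^2$. Consider the variable $W=\delta w_u$, with $u$ drawn from $\nu$. We obtain an absolute $C_1$ such that
\begin{equation}\label{eq:R}
R(\tau)\le C_1\tau^\theta+\sup_W\E\big[R(\tau/W)^2\big],
\end{equation}
where the supremum is over random variables $W\in(0,\delta]$ with $\Pr[W\le t]\le C_1t^\theta$ for all $t>0$. We use \eqref{eq:R} three times.

First, it gives $R(\tau)\le C_1\tau^\theta+C_1\tau^{\theta/2}+R(\sqrt\tau)^2$. So $R(0+)\le R(0+)^2$, and $R\le3/4$ forces $R(0+)=0$.

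Second, put $\eta=3\theta/4$ and $M=\sup_W\E W^{-\eta}$, which is finite because $\eta<\theta$. Choose $\tau_0>0$ with $R(\tau_0)\le1/(2M)$, and let $K=\max\{1,\,2C_1(1+\tau_0^{-\theta})\}$. We claim that $R(\tau)\le K\tau^\eta$ for all $\tau$. This is clear for $\tau\ge1$. If $\tau<1$ and the claim holds on $[\tau/\delta,\infty)$, then splitting according to whether $\tau/W>\tau_0$ gives
\[
R(\tau)\le C_1\tau^\theta+C_1(\tau/\tau_0)^\theta+R(\tau_0)KM\tau^\eta\le K\tau^\eta .
\]
The claim follows by induction over the intervals $[\delta^{k+1},\delta^k)$.

Third, split according to whether $W\le\tau$ or $2^k\tau<W\le2^{k+1}\tau$. Since $2\eta>\theta$,
\[
R(\tau)\le2C_1\tau^\theta+\sum_{k\ge0}K^22^{-2\eta k}\,C_1(2^{k+1}\tau)^\theta\le C\tau^\theta.\qedhere
\]
\end{proof}

\subsection{Smoothing the value}

The next lemma is the main step. It bounds both the mean and the fluctuations of the flip density. The second bound lets us handle a strict budget of $d$ flips.

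\begin{lemma}\label{lem:smooth}
For every random game and every $\tau\in\{1,\frac12,\frac14,\dots\}$, there are functions $\Psi$ and $\Phi\ge0$ with $\E\Psi=q$ and $V-\Psi\preceq\Phi$, such that
\[
\sd(\Psi)\le C\tau^{\theta/2}\sigma,\qquad \E\Phi\le C\tau^{-\beta}\sigma^2,\qquad\sd(\Phi)\le C\tau^{\theta/2-\beta}\sigma .
\]
\end{lemma}

\begin{proof}
Take $\Psi=\Psi_\tau=F_\tau((\psi_v))$. Its mean is $q$, and the bound on $\sd(\Psi)$ follows from \eqref{eq:psi} and Lemma~\ref{lem:var}. For $\tau=1$ the rest follows from \eqref{eq:psi} at the root. Both $\tau^{-\beta}$ and $\tau^{\theta/2-\beta}$ grow geometrically as $\tau$ is halved. So, by telescoping, it suffices to find for each $\tau$ a function $\Phi$ with the stated bounds such that
\[
\Psi_\tau-\Psi_{\tau/2}\preceq\Phi .
\]
Write $A=A(\tau)$, $A^+=A(\tau/2)$ and $F=F_\tau$. For $u$ in or above $A^+$, let $\psi_u^+$ be the quantity computed at $u$ from $(\psi_z)_{z\in A^+}$. It lies in $[0,1]$ and has mean $q_u$. Its variance is at most $\sigma_u^2/2$, by \eqref{eq:s} and \eqref{eq:id2}. Moreover $\Psi_{\tau/2}=F((\psi_v^+)_{v\in A})$.

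\medskip\noindent
\emph{Step 1: a single subgame.} For each $v\in A$ we find a function $K_v\ge0$ of the payoffs below $v$ such that
\begin{equation}\label{eq:K}
\psi_v-\psi_v^+\preceq K_v,\qquad\E K_v\le C\sigma_v^2,\qquad\E K_v^2\le C\sigma_v^2 .
\end{equation}
If $v$ is a leaf, take $K_v=0$. Otherwise $w_v\le\tau$. Working upwards from $A^+$ to $v$, we define $\Gamma_u$ with $V_u-\psi_u^+\preceq\Gamma_u$. For $z\in A^+$ take $\Gamma_z=J_z$. At a node of Player~2,
\[
V_u-\psi_u^+=V_2(V_1-\psi_1^+)+\psi_1^+(V_2-\psi_2^+),
\]
so we take $\Gamma_u=V_2\Gamma_1+\psi_1^+\Gamma_2$. At a node of Player~1 we similarly take $\Gamma_u=(1-V_2)\Gamma_1+(1-\psi_1^+)\Gamma_2$. In both cases independence gives
\[
\E\Gamma_u=x_2\E\Gamma_1+x_1\E\Gamma_2,\qquad
\E\Gamma_u^2\le x_2\E\Gamma_1^2+x_1\E\Gamma_2^2+2\,\E\Gamma_1\,\E\Gamma_2 .
\]

Let $I_u=\sum_z(\pi_z/\pi_u)\sigma_z^2$, summed over the nodes of $A^+$ in the subtree at $u$. Since $w_u\le\tau$ and $w_z\ge\delta\tau/2$, inequality \eqref{eq:local} gives $I_u\le C\sigma_u^2$. The first recursion therefore gives $\E\Gamma_u\le2I_u\le C\sigma_u^2$. Unrolling the second gives
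\[
\E\Gamma_v^2\le2I_v+C\sum_u\frac{\pi_u}{\pi_v}\,\sigma_{u_1}^2\sigma_{u_2}^2=2I_v+C(I_v-\sigma_v^2)\le C\sigma_v^2 .
\]
Here $u$ runs over the nodes of the subtree at $v$ that lie strictly above $A^+$, and the equality comes from unrolling \eqref{eq:id1}. So $K_v=J_v+\Gamma_v$ satisfies \eqref{eq:K}.

\medskip\noindent
\emph{Step 2: all subgames at once.} For $t\in[0,1]$ and $v\in A$, put $Z_v(t)=(1-t)\psi_v+t\psi_v^+$. For fixed $t$ these variables are independent and lie in $[0,1]$. They have mean $q_v$ and variance at most $\sigma_v^2/2$, and they are constant at leaves. The factor $\partial_vF(Z(t))$ is nonnegative and does not depend on the payoffs below $v$. Hence
\[
\Psi_\tau-\Psi_{\tau/2}=\int_0^1\sum_{v\in A}\partial_vF(Z(t))\,(\psi_v-\psi_v^+)\,dt\ \preceq\ \int_0^1\Phi_t\,dt,
\]
where $\Phi_t=\sum_{v\in A}\partial_vF(Z(t))\,K_v$. It suffices to prove the two bounds for each $\Phi_t$. By \eqref{eq:K} and \eqref{eq:local},
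\[
\E\Phi_t=\sum_{v\in A}\pi_v\,\E K_v\le C\tau^{-\beta}\sigma^2 .
\]

\medskip\noindent
\emph{Step 3: the variance of $\Phi_t$.} Expand
\[
F(z)=\sum_{S\subseteq A}c_S\prod_{v\in S}(z_v-q_v).
\]
Put $\tilde Z_v=Z_v(t)-q_v$ and $\tilde K_v=K_v-\E K_v$. Then $\Phi_t=\sum_{S\subseteq A}\Phi_{t,S}$, where
\begin{equation}\label{eq:hoef}
\Phi_{t,S}=\Big(\sum_{v\in A\setminus S}c_{S\cup\{v\}}\,\E K_v\Big)\prod_{z\in S}\tilde Z_z
+c_S\sum_{v\in S}\tilde K_v\prod_{z\in S\setminus\{v\}}\tilde Z_z .
\end{equation}
The function $\Phi_{t,S}$ depends only on the subgames at the nodes of $S$, and it averages to zero over each one of them. So these functions are orthogonal, and $\Phi_{t,\emptyset}=\E\Phi_t$. Also $\Phi_{t,S}=0$ if $S$ contains a leaf.

Let $S\ne\emptyset$, and consider the union of the paths from the root to $S$. Let $\off(S)$ be the set of nodes outside this union whose siblings lie in it. Differentiating the recursive definition of $F$ gives $|c_S|=\prod_{u\in\off(S)}x_u$. Each $v\in A\setminus S$ lies in the subtree of exactly one $u\in\off(S)$, and then
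\[
|c_{S\cup\{v\}}|=\frac{|c_S|}{x_u}\cdot\frac{\pi_v}{\pi_u}.
\]
By \eqref{eq:K}, \eqref{eq:local} and $\sigma_u^2=x_u(1-x_u)$,
\[
\sum_{v\in A\setminus S}|c_{S\cup\{v\}}|\,\E K_v\le C\tau^{-\beta}|c_S|\sum_{u\in\off(S)}(1-x_u)\,w_u^\beta .
\]
Let $u\in\off(S)$ have parent $a$ and sibling $u'$. Then $w_u\le w_a$ and $w_{u'}=w_a\hat x_u$, so \eqref{eq:hat} gives
\[
(1-x_u)\,w_u^\beta\le\frac2\beta\big(w_a^\beta-w_{u'}^\beta\big).
\]
The right side telescopes along each of the $|S|$ paths. Thus the sum over $\off(S)$ is at most $2|S|/\beta$.

Insert this in \eqref{eq:hoef}, and use $\E\tilde Z_v^2\le\sigma_v^2/2$, $\E\tilde K_v^2\le C\sigma_v^2$ and $\tau\le1$. We get
\[
\E\Phi_{t,S}^2\le C\tau^{-2\beta}\,|S|^2\,2^{-|S|}\,c_S^2\prod_{v\in S}\sigma_v^2
\le C\tau^{-2\beta}\,c_S^2\prod_{v\in S}\tfrac34\sigma_v^2 .
\]
The sum of $c_S^2\prod_{v\in S}\frac34\sigma_v^2$ over the nonempty sets $S$ without leaves is the variance of $F$ at independent inputs with means $q_v$, with variance $\frac34\sigma_v^2$ at internal nodes and $0$ at leaves. By Lemma~\ref{lem:var} it is at most $C\tau^\theta\sigma^2$. Hence $\Var\Phi_t\le C\tau^{\theta-2\beta}\sigma^2$.
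\end{proof}

\subsection{The main theorem and its consequences}

\noindent{\bf Theorem~\ref{thm:main}.} {\it For every random game and every integer $d\ge1$, we have $\Delta(d)\le C\sigma^{-1}d^{-\alpha}$.}

\begin{proof}
Suppose that $\varepsilon=\Delta(d)>0$. By \eqref{eq:dual} there is a set $\mathcal E$ with $\mu_1(\mathcal E)-\mu_0(\mathcal E^d)=\varepsilon$. Let $D$ be the distance to $\mathcal E$. For $k=0,\dots,d$, let $h_k$ be the indicator of $\{D\le k\}$, and put
\begin{equation}\label{eq:gap}
g_k=\E_1h_k-\E_0h_k=\varepsilon+\mu_1(0<D\le k)+\mu_0(k<D\le d).
\end{equation}
Thus $\varepsilon\le g_k\le1$. For $0<g\le1$, let $T_g=\{k:g\le g_k<2g\}$. We claim that
\begin{equation}\label{eq:T}
|T_g|\le C(\sigma g)^{-1/\alpha}.
\end{equation}
Summing over $g=\varepsilon,2\varepsilon,4\varepsilon,\dots$ then gives $d+1\le C(\sigma\varepsilon)^{-1/\alpha}$, which proves the theorem.

To prove \eqref{eq:T} we may assume that $|T_g|\ge3$. Let $k_-$ and $k_+$ be the least and greatest elements of $T_g$, and let $\mathcal S=\{k_-<D\le k_+\}$. Using \eqref{eq:gap} at $k_+$ gives $\mu_1(\mathcal S)<2g$. Using it at $k_-$ gives $\mu_0(\mathcal S)<2g$. So $\mu(\mathcal S)<2g$.

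Let $C_0\ge1$ be a valid constant in Lemma~\ref{lem:smooth}. Apply that lemma with the largest dyadic $\tau\le1$ such that $C_0\tau^{\theta/2}\le\sigma g/2$. Then $\tau^{\theta/2}\ge c\sigma g$. Since $2\beta/\theta=1/\alpha$, we have
\[
\tau^{-\beta}\le C(\sigma g)^{-1/\alpha},\qquad \sd(\Psi)\le\sigma^2g/2,\qquad\sd(\Phi)\le\tau^{-\beta}\sigma^2g .
\]
The function $|\nabla h_k|$ is at most $1$, and vanishes unless $D\in\{k,k+1\}$. So for $k\in T_g$,
\[
\sigma^2g\le\Cov(V,h_k)=\Cov(\Psi,h_k)+\E[(V-\Psi)h_k]
\le\frac{\sigma^2g}2+\E\big[\Phi\,\mathbf 1_{D\in\{k,k+1\}}\big].
\]
Sum this over $k\in T_g\setminus\{k_-,k_+\}$. The events on the right lie in $\mathcal S$, and each point belongs to at most two of them. Therefore
\[
(|T_g|-2)\,\frac{\sigma^2g}2\le2\,\E[\Phi\mathbf 1_{\mathcal S}]\le2\big(\mu(\mathcal S)\,\E\Phi+\sd(\Phi)\big)\le C\tau^{-\beta}\sigma^2g .
\]
This gives \eqref{eq:T}.
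\end{proof}

Golden games have $\sigma^2=\varphi(1-\varphi)$, so this also completes the proof of Theorem~\ref{thm:golden}.

\begin{proof}[Proof of Proposition~\ref{pro:class}]
The best $d$-robust accuracy equals $(1+\Delta(2d))/2$. This is a special case of \cite[Theorem~1]{BCM}, and we recall the argument. Given a classifier, let $\mathcal E_i$ be the set of vectors on whose whole $d$-neighborhood it outputs $i$. Its accuracy is $(\mu_0(\mathcal E_0)+\mu_1(\mathcal E_1))/2$. Since $\mathcal E_0$ is disjoint from $\mathcal E_1^{2d}$, this is at most $(1+\Delta(2d))/2$ by \eqref{eq:dual}. If $\mathcal E$ attains the maximum in \eqref{eq:dual} for distance $2d$, then the indicator of $\mathcal E^d$ attains this accuracy. Now apply Theorems~\ref{thm:main} and~\ref{thm:golden}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:lip}]
Put $s=\sd(h)/\sigma$. If $s\le1$, the Cauchy--Schwarz bound suffices. Otherwise, since $|\nabla h|\le1$, Lemma~\ref{lem:smooth} gives
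\[
|\E_1h-\E_0h|\le\frac{\E\Phi+\sd(\Psi)\sd(h)}{\sigma^2}\le C\big(\tau^{-\beta}+\tau^{\theta/2}s\big).
\]
Choose a dyadic $\tau\le1$ within a factor $2$ of $s^{-1/(\beta+\theta/2)}$. Both terms then have order $s^{\beta/(\beta+\theta/2)}=s^{1/(1+\alpha)}$.

In $G_n$, each leaf has $\pi_e=\varphi^n$ and $\sigma_e=\sigma$, so its payoff has covariance $\varphi^n\sigma^2$ with $V$. For the sum $h$ of the payoffs we get $s=2^{n/2}$ and $\E_1h-\E_0h=(2\varphi)^n=s^{1/(1+\alpha)}$.
\end{proof}

\end{document}
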